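# Memory–Sample Tradeoffs in Policy-Space Optimization of Markov Reward Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many transitions of one sample path are needed to tune the $K$ parameters of a policy to accuracy $\epsilon$, when the process has $N$ states and the optimizer can store only $m$ numbers. We assume that a reference state is reached in expected time at most $\tau$, and that, starting from any state, the expected number of visits to that state before this time is at most $\nu$. We also assume bounded rewards, scores, differential rewards and steady-state sensitivities, a smooth and gradient-dominated objective (the average reward minus a known penalty), and a value of $\epsilon$ below an inverse polynomial in $NK\tau$. For $K\le m\le N$, we give an algorithm that uses $V/\epsilon$ transitions, up to logarithmic factors, where
$$V=\min\Big\{\tau,\sqrt{\nu N/m}\Big\}.$$
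It discounts the eligibility trace and cancels the resulting bias with corrections stored on a small, rotating set of states. When $\nu^2\le V\le K\nu^2$, we prove a matching lower bound, again up to logarithmic factors. The lower bound covers every algorithm with the same memory, including those that choose their actions by an arbitrary adaptive rule.

**Keywords:** Markov reward processes, policy-space optimization, variance reduction, memory–sample tradeoffs.

## 1 Introduction

Policy-space methods are attractive for large systems because they keep a few vectors of the dimension $K$ of the policy parameter, and nothing that grows with the number $N$ of states. The regenerative gradient method of Marbach and Tsitsiklis [MT01] is of this type, but its variance grows with the length $\tau$ of a renewal cycle. In [MT03], the same authors reduce the variance by truncating the path at a set of states, or by discounting. Both devices introduce a bias. At the other extreme, a method that stores a table over all states can remove the dependence on $\tau$ without a persistent bias.

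This leaves open what can be achieved with a given amount of memory. Is the factor $\tau$ a defect of particular estimators? Can it be avoided by experimenting with other actions? We answer these questions for processes whose differential rewards and steady-state sensitivities are bounded, for smooth gradient-dominated objectives, and at high accuracy. Let $\nu$ bound the expected number of visits to a state in the part of a cycle that starts there. Ignoring logarithmic factors, we prove the following.

1. With $m$ stored numbers, $K\le m\le N$, an $\epsilon$-optimal parameter can be found from $V/\epsilon$ transitions, where $V=\min\{\tau,\sqrt{\nu N/m}\}$ (Proposition 4).
2. Every algorithm with that memory needs $\min\{V,K\nu^2,(N/m)^{2/3}\}/\epsilon$ transitions, however it chooses its actions along the path (Proposition 5).

The bounds agree when $\nu^2\le V\le K\nu^2$. For finite-horizon problems with at least $V$ parameters, the optimal factor is therefore $\min\{\tau,\sqrt{N/m}\}$. When states can be revisited, a factor $(N/m)^{2/3}$ can be unavoidable with a single parameter.

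We now place these results in the literature. Likelihood-ratio estimates go back to [Gly87, W92], and discounted versions appear in [BB01, MT03]. Combining them with learned differential rewards leads to actor-critic methods [KT03, SMLJA16]. The gradient of the logarithm of the steady-state distribution is studied in [MUYPD10], and traces that mix sampled and expected values in [HMH21]. The closest work on the algorithmic side is that of Kallus and Uehara [KU20], who construct efficient, doubly robust gradient estimates without a memory constraint. Cheikhi and Russo [CR23] quantify the advantage of tabular temporal-difference estimates over Monte Carlo. Recent lower bounds for policy gradients [CPR26, PPMHR26] count samples or oracle calls, and do not address memory.

Lower bounds under memory constraints are known for other statistical problems [Sha14, DGKR19]. We borrow from them the idea that a short memory knows little about most of many hidden variables. We also use sub-Gaussian bounds on Fisher information as in [BHO20], a dyadic treatment of repetitions inspired by [Din20], and the randomized rounding of [SZ99]. Our contributions are the rotating correction of a discounted trace, and a lower bound that allows the actions to depend on all earlier observations. We know of no published result that gives this tradeoff.

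Sections 2 and 3 contain the model and some standard facts. Section 4 develops the algorithm and Section 5 the lower bound, whose main lemma is proved in Appendix A.

## 2 Formulation

Consider a Markov decision process with states $\{1,\dots,N\}$ and finitely many actions, started at a known state $i^*$. Action $u_t$ at state $i_t$ produces a reward $g_t$ and a next state $i_{t+1}$. Their joint law depends only on $(i_t,u_t)$ and is unknown.

We are given positive, continuously differentiable action probabilities $\mu_u(i,\theta)$, $\theta\in\mathbb R^K$. Each $\theta$ defines a Markov reward process, with transition probabilities $P_{ij}(\theta)$ and scores $L_t=\nabla\log\mu_{u_t}(i_t,\theta)$. Let $T=\min\{t>0\mid i_t=i^*\}$, and let $n(i)$ be the number of times $t<T$ with $i_t=i$.

**Assumption 1 (Recurrence)** *There are known constants $1\le\nu\le\tau$ such that, for all $i$ and $\theta$,*
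$$E_\theta[T\mid i_0=i]\le\tau,\qquad E_\theta[n(i)\mid i_0=i]\le\nu .$$

A finite-horizon problem, with time included in the state and a restart after each episode, has $\nu=1$.

We usually suppress $\theta$, and expectations refer to a cycle started at $i^*$ unless indicated otherwise. Let $\bar T=E[T]$ and $p(i)=E[n(i)]$. Thus $p(i)$ is the ratio of the steady-state probabilities of $i$ and $i^*$. Let $\lambda$ be the average reward, and define the differential rewards and the sensitivities
$$v(i)=E\Big[\sum_{t<T}(g_t-\lambda)\,\Big|\, i_0=i\Big],\qquad w(i)=\nabla\log p(i).$$
We set $w(i)=0$ if $i$ is unreachable. Both $v$ and $w$ vanish at $i^*$. Norms are Euclidean unless marked otherwise.

**Assumption 2 (Regularity)** *For all $i$ and $\theta$, the quantities $|g_t|$, $\|L_t\|$, $|v(i)|$, $\|\nabla v(i)\|$ and $\|w(i)\|_1$ are at most one.*

Under this assumption a full table removes the dependence on $\tau$ and $\nu$ (see Section 4.5), so the assumption isolates the effect of memory.

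The objective is $\Lambda(\theta)=\lambda(\theta)-\Phi(\theta)$, where $\Phi$ is a known differentiable penalty, possibly zero. Let $\Lambda^*=\sup_\theta\Lambda(\theta)$.

**Assumption 3 (Gradient Dominance)** *The gradient $\nabla\Lambda$ is 2-Lipschitz, $\Lambda^*-\Lambda(0)\le1$, and $\|\nabla\Lambda(\theta)\|^2\ge\Lambda^*-\Lambda(\theta)$ for all $\theta$.*

An *$M$-bit algorithm* has a memory with $2^M$ possible values. At each time it chooses any action as a function of its memory and the current state. It then updates the memory as a function of its old value and $(i_t,u_t,g_t,i_{t+1})$. These functions are arbitrary, and may depend on time, on the known data, and on independent random coins. The algorithm cannot reset the process.

After a fixed number of transitions, the algorithm computes an output $\hat\theta$ from its memory. It is *$\epsilon$-accurate* if $\Lambda(\hat\theta)\ge\Lambda^*-\epsilon$ with probability at least $3/4$ on every problem satisfying Assumptions 1–3.

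Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line, and $\Gamma=2NK\tau$.

## 3 Background

For a function $f$ of the state, write $f_t=f(i_t)$. Let $\delta_t=g_t-\lambda+v_{t+1}-v_t$ be the temporal difference, so that $|\delta_t|\le4$.

**Lemma 1** *Let Assumptions 1 and 2 hold, and let $s$ be a positive integer.*

*(a) $P(T>2s\tau)\le2^{-s}$, and $E[T^2]\le2\tau\bar T$.*

*(b) $P(n(i)>s)\le e^{-s/\nu}$, and $E[n(i)^2]\le2\nu p(i)$.*

*(c) The variables $L_t$, $\delta_t$ and $L_t\delta_t-\nabla\lambda+\nabla v_{t+1}-\nabla v_t$ are bounded by $C$, and have mean zero given the history up to $i_t$.*

*(d) For $j\ne i^*$, we have $p(j)w(j)=\sum_ip(i)\big(w(i)P_{ij}+\nabla P_{ij}\big)$.*

**Proof:** For (a), iterate Markov's inequality, and use $T^2\le2\sum_{t<T}(T-t)$. For (b), given that $i$ is visited, $n(i)$ is geometric with mean at most $\nu$. The zero means in (c) follow from $\sum_u\nabla\mu_u=0$, from Poisson's equation
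$$v(i)+\lambda=E[g_t+v_{t+1}\mid i_t=i],$$
and from its derivative. The derivative also gives $\|\nabla\lambda\|\le C$. For (d), differentiate $p(j)=\sum_ip(i)P_{ij}$. □

Given an estimate $\tilde\lambda$ of $\lambda$, the regenerative estimate of $\bar T\nabla\lambda$ is
$$\sum_{t<T}z_t(g_t-\tilde\lambda),\qquad z_t=z_{t-1}+L_t,\quad z_{-1}=0. \tag{1}$$
Discounting replaces the recursion by $z_t=\alpha z_{t-1}+L_t$ with $\alpha<1$, which changes the mean.

## 4 Using a Discount Factor and a Partial Table to Reduce the Variance

In Sections 4.1–4.4, Assumptions 1 and 2 hold and $\theta$ is fixed.

### 4.1 An Estimate of the Gradient

Let $\alpha\in[0,1]$ and $\kappa=1-\alpha$. Suppose first that we have full tables $a(i)\in\mathbb R^K$ and $b(i)\in\mathbb R$ that approximate $w$ and $v$, with $b(i^*)=0$. Define
$$z_t=\alpha z_{t-1}+L_t+\kappa a_t,\qquad z_{-1}=0,$$
$$F(a,b,\tilde\lambda)=\sum_{t<T}\Big(z_t\big(g_t-\tilde\lambda+\kappa b_{t+1}\big)-\kappa a_tb_t\Big).$$
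For $\alpha=1$ this is (1). Summation by parts, with $b_T=0$, gives
$$F(a,b,\tilde\lambda)=\sum_{t<T}\Big(z_t\big(g_t-\tilde\lambda+b_{t+1}-b_t\big)+L_tb_t\Big). \tag{2}$$

In the definition of $F$, the tables enter only with the small coefficient $\kappa$. This makes it inexpensive to sample them.

Let $1\le m\le N$, let $N'$ be a prime with $N<N'\le2N$, and put $q=m/N'$. Consider the indexed family $\mathcal A$ of sets
$$\{i\mid (xi+y)\bmod N'<m\},\qquad 1\le x<N',\quad 0\le y<N'.$$
Each set has at most $m$ elements. For a uniformly chosen $A\in\mathcal A$, put $\xi(i)=\mathbf 1_A(i)/q-1$. Two distinct states are mapped to a uniform pair of distinct residues. Hence $\xi$ has mean zero, variances $(1-q)/q$, and covariances $-(1-q)/(q(N'-1))$. In particular,
$$\mathrm{Cov}(\xi)\preceq q^{-1}I. \tag{3}$$

For $A,B\in\mathcal A$, let $a^A=a\mathbf 1_A/q$ and $b^B=b\mathbf 1_B/q$, and define
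$$z^A_t=\alpha z^A_{t-1}+L_t+\kappa a^A_t,\qquad z^A_{-1}=0,$$
$$F_{A,B}(a,b,\tilde\lambda)=\sum_{t<T}\Big(z^A_t\big(g_t-\tilde\lambda+\kappa b^B_{t+1}\big)-\kappa a^A_tb_t\Big).$$
This can be computed online from the table entries on $A\cup B$. On every cycle, its average over all pairs $(A,B)$ equals $F(a,b,\tilde\lambda)$.

### 4.2 A Bound on the Bias

For $\varepsilon_0\le1$, consider the accuracy conditions, required for all $i$,
$$\sqrt{p(i)}\,\|a(i)-w(i)\|\le \varepsilon_0, \tag{4}$$
$$|b(i)|\le1,\qquad \sqrt{p(i)}\,|b(i)-v(i)|\le \varepsilon_0,\qquad|\tilde\lambda-\lambda|\le \varepsilon_0. \tag{5}$$
Put $D_a=\sum_{t<T}\|a_t-w_t\|$ and $D_b=\sum_{t<T}|b_t-v_t|$. By Lemma 1(b), conditions (4) and (5) bound $E[D_a^2]$ and $E[D_b^2]$, respectively, by $2\nu N^2\varepsilon_0^2$.

**Proposition 1** *Under (4) and (5),*
$$\big\|E[F(a,b,\tilde\lambda)]-\bar T\nabla\lambda\big\|\le\bar T|\tilde\lambda-\lambda|+\Gamma^C\varepsilon_0^2 .$$

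**Proof:** By (2), for every $a$,
$$F(a,v,\lambda)-T\nabla\lambda=\sum_{t<T}\Big((z_t-L_t)\delta_t+L_tv_t+\big(L_t\delta_t-\nabla\lambda+\nabla v_{t+1}-\nabla v_t\big)\Big). \tag{6}$$
The vector $z_t-L_t$ is known before $u_t$ is drawn. By Lemma 1(c), the summands are martingale differences, so $E[F(a,v,\lambda)]=\bar T\nabla\lambda$.

Next take $a=w$, and let $\zeta(j)=E\sum_{t<T}z_{t-1}\mathbf 1\{i_t=j\}$. Then $\zeta(i^*)=0$ and, for $j\ne i^*$,
$$\zeta(j)=\sum_i\Big(\big(\alpha\zeta(i)+\kappa p(i)w(i)\big)P_{ij}+p(i)\nabla P_{ij}\Big).$$
The restriction of $P$ to the states other than $i^*$ has spectral radius less than one, so this system has a unique solution. By Lemma 1(d), that solution is $\zeta=pw$. Using the recursion for $z_t$ once more,
$$E\sum_{t<T}z_{t-1}\mathbf 1\{i_t=j\}=E\sum_{t<T}z_t\mathbf 1\{i_t=j\}=p(j)w(j). \tag{7}$$
By (2) and (7), the mean of $F(w,b,\tilde\lambda)$ does not depend on $b$, and
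$$E[F(w,b,\tilde\lambda)]=\bar T\nabla\lambda+(\lambda-\tilde\lambda)\sum_jp(j)w(j).$$
The last sum has norm at most $\bar T$.

Finally, $F$ is affine in $a$ and affine in $(b,\tilde\lambda)$. From its definition,
$$\|F(a,b,\tilde\lambda)-F(w,b,\tilde\lambda)-F(a,v,\lambda)+F(w,v,\lambda)\|\le D_a(T\varepsilon_0+2D_b).$$
The Cauchy–Schwarz inequality bounds the mean of the right side by $\Gamma^C\varepsilon_0^2$. □

### 4.3 A Bound on the Variance

Let $\bar\nu=\lceil C\nu\ln\Gamma\rceil$, with $C$ sufficiently large, and let $h=\sqrt{\bar\nu/q}$.

**Proposition 2** *Suppose that $\|a(i)\|\le2$ for all $i$, that (5) holds, and that $\kappa=1/h$. For independent uniform $A,B\in\mathcal A$,*
$$E\big\|F_{A,B}(a,b,\tilde\lambda)-T\nabla\lambda\big\|^2\le Ch\bar T+\Gamma^C\varepsilon_0 .$$
*For $\kappa=0$, the same bound holds with $\tau$ in place of $h$.*

**Proof:** Replacing $(b,\tilde\lambda)$ by $(v,\lambda)$ changes $F_{A,B}$ by at most $CN^2T(T\varepsilon_0+D_b)$. Since $D_b\le2T$, this change has second moment at most $\Gamma^C\varepsilon_0$. We may therefore assume that $b=v$ and $\tilde\lambda=\lambda$.

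Let $\kappa=1/h$. The table contributes at most 2 to $\|z_t\|$. The vectors $L_s\mathbf 1\{s<T\}$ are orthogonal, so
$$E\sum_{t<T}\|z_t\|^2\le8\bar T+2\sum_{t\ge0}\sum_{s\le t}\alpha^{2(t-s)}P(s<T)\le Ch\bar T. \tag{8}$$
By (6), it follows that $E\|F-T\nabla\lambda\|^2\le Ch\bar T$.

It remains to bound the sampling error. Let $\xi$ and $\xi'$ correspond to $A$ and $B$, and put
$$d_s=\sum_{t=s}^{T-1}\alpha^{t-s}\delta_t=\sum_{t=s}^{T-1}\alpha^{t-s}(g_t-\lambda+\kappa v_{t+1})-v_s .$$
Orthogonality gives $E\sum_{s<T}d_s^2\le16h\bar T$. Expanding the definition of $F_{A,B}$,
$$F_{A,B}-F=\kappa\sum_{s<T}\xi_sa_sd_s+\kappa\sum_{t<T}\xi'_{t+1}v_{t+1}z_t+\kappa^2\sum_{s\le t<T}\alpha^{t-s}\xi_s\xi'_{t+1}a_sv_{t+1}.$$

Fix the cycle, and let $n_*=\max_in(i)$. Group the terms by state, or by pair of states, and apply (3) and the Cauchy–Schwarz inequality. The average of $\|F_{A,B}-F\|^2$ over $(A,B)$ is then at most
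$$\frac{Cn_*}{qh^2}\sum_{t<T}\big(d_t^2+\|z_t\|^2\big)+\frac{Cn_*^2T}{q^2h^3}. \tag{9}$$
The contribution of the event $\{n_*\le\bar\nu\}$ to the mean of (9) is at most
$$C\bar T\Big(\frac{\bar\nu}{qh}+\frac{\bar\nu^2}{q^2h^3}\Big)=2Ch\bar T.$$
The complementary event has probability at most $Ne^{-\bar\nu/\nu}$, and (9) never exceeds $CN^2T^5$. By Lemma 1(a) and the Cauchy–Schwarz inequality, its contribution is at most one.

For $\kappa=0$ there is no sampling error. The Burkholder–Davis–Gundy inequality gives $E\max_{t<T}\|z_t\|^4\le CE[T^2]$. In place of (8), we obtain $E\sum_{t<T}\|z_t\|^2\le CE[T^2]\le C\tau\bar T$. □

### 4.4 An Algorithm that Rotates the Table

The algorithm will run through all pairs $(A,B)$, learning the required entries and then discarding them. Proposition 1 applies to the average only if an entry has the *same* value every time it is learned. We obtain this by rounding to randomly shifted grids.

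Let $\eta$ be the desired accuracy of the gradient, and let $\Delta=\eta^{2/3}$. Take $\kappa=1/h$ if $h<\tau$, and $\kappa=0$ otherwise. Put $h_0=\min\{h,\tau\}$. Each operation below uses fresh cycles.

*Initialization.* Wait for $i^*$. Let $\hat T$ be the average length of $\lceil1/\eta\rceil$ cycles. Let $\tilde\lambda$ be the total reward divided by the total length of $\lceil C/(\hat T\eta^2)\rceil$ cycles. Draw two independent uniform shifts of the grid $\Delta\mathbb Z$. Write $[\cdot]_1$ and $[\cdot]_2$ for coordinatewise upward rounding to the shifted grids.

*Learning the entries of state $i$.* Over $\lceil\eta^{-5/3}\rceil$ cycles, compute the averages $\hat n,\hat Y,\hat Y'$ of
$$n(i),\qquad Y=\sum_{t<T:\,i_t=i}\ \sum_{s<t}L_s,\qquad Y'=\sum_{t<T:\,i_t=i}\ \sum_{s=t}^{T-1}(g_s-\tilde\lambda).$$
Put $x=[\sqrt{\hat n}]_1+\Delta$. Let $a(i)$ be the Euclidean projection of $[\hat Y/x]_2/x$ on the unit $\ell_1$ ball. Let $b(i)$ be the projection of $[\hat Y'/x]_2/x$ on $[-1,1]$, except that $b(i^*)=0$. This takes $O(K)$ numbers of working storage.

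*Compressing an entry.* Split coordinate $l$ of $a(i)$ into $\lceil K|a(i)_l|\rceil$ equal pieces. There are at most $2K$ pieces in total, and we pad with zeros to obtain exactly $2K$. Let $a^{(r)}(i)$ be $2K$ times the $r$th piece, viewed as a vector. It has at most one nonzero coordinate and norm at most 2. Its average over $r$ is $a(i)$.

*Measurement.* For each triple $(A,B,r)$, learn the entries of the states in $A\cup B$ one state at a time, keeping only $a^{(r)}(i)$ and $b(i)$. Then accumulate $F_{A,B}(a^{(r)},b,\tilde\lambda)$ and $T$ over a number of cycles that is the same for all triples. Choose the smallest such number for which the total number $J$ of measurement cycles is at least $h_0/(\hat T\eta^2)$. Return
$$G=\sum F_{A,B}\Big/\sum T .$$

**Proposition 3** *Let $\eta\le\Gamma^{-C}$. From any initial state, with probability at least $3/4$, the algorithm stops within $Ch_0/\eta^2$ transitions and $\|G-\nabla\lambda\|\le C\eta$. It stores $O(m+K)$ numbers of $O(\ln(1/\eta))$ bits each.*

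**Proof:** Write "poly" for a quantity bounded by a fixed power of $\Gamma\ln(1/\eta)$.

The sum of $g_t-\lambda$ over a cycle equals $\sum_{t<T}\delta_t$, which has mean zero and variance at most $16\bar T$. By Chebyshev's inequality, with probability at least $0.95$,
$$\bar T/2\le\hat T\le2\bar T,\qquad|\tilde\lambda-\lambda|\le\eta.$$
We condition on such values of $\hat T$ and $\tilde\lambda$.

Define *ideal* tables by using the same shifts and replacing the three averages by their means. By (7) with $\alpha=1$, and by the Markov property, these means are
$$p(i),\qquad p(i)w(i),\qquad p(i)\big(v(i)+(\lambda-\tilde\lambda)E[T\mid i_0=i]\big).$$
The ideal $x$ satisfies $\sqrt{p(i)}+\Delta\le x\le\sqrt{p(i)}+2\Delta$. Hence $0\le1-p(i)/x^2\le4\Delta/x$. Before projection, each ideal coordinate differs from the corresponding coordinate of $w(i)$ or $v(i)$ by at most $C\Delta/x+\tau\eta$. Projections do not increase these Euclidean errors. Thus the ideal tables satisfy (4) and (5) with $\varepsilon_0=\Gamma^C\Delta$.

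We next show that the learned entries equal the ideal ones. Lemma 1(b) gives
$$E\big(\sqrt{\hat n}-\sqrt{p(i)}\big)^2\le2\nu\eta^{5/3}.$$
Both $\|Y\|$ and $|Y'|$ are at most $2T^2\mathbf 1\{n(i)>0\}$. Splitting at $T=C\tau\ln(1/\eta)$ shows that their second moments are at most $\text{poly}\cdot(p(i)+\Delta^2)\le\text{poly}\cdot x^2$. So, with the ideal $x$, each number to be rounded has mean absolute error at most $\text{poly}\cdot\eta^{5/6}$.

An independently shifted grid separates two numbers with probability at most their distance divided by $\Delta$. There are poly many roundings in the whole algorithm. The probability that any of them differs from its ideal value is therefore at most $\text{poly}\cdot\eta^{1/6}\le0.01$.

It suffices to analyze the measurements made with the ideal tables. Given the shifts, these are independent. All triples receive equal weight, so Propositions 1 and 2 show that $\sum(F_{A,B}-T\nabla\lambda)$ has mean of norm at most $CJ\bar T\eta$ and total variance at most $CJh_0\bar T$. Also $\sum T\ge J\bar T/2$ with probability at least $0.99$. Since $J\bar T\ge h_0/(2\eta^2)$, we obtain $\|G-\nabla\lambda\|\le C\eta$ with probability at least $0.95$.

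Learning entries takes $\text{poly}\cdot\eta^{-5/3}\le\eta^{-2}$ transitions in expectation. Everything else takes at most $Ch_0/\eta^2$ in expectation. Markov's inequality gives the time bound with probability at least $0.95$, and we abort the run if it is exceeded.

All stored numbers, the number of arithmetic operations, and the reciprocals of all divisors are bounded by a power of $1/\eta$. With $C\ln(1/\eta)$ bits, arithmetic errors are at most $\eta^2$ and are absorbed in the estimates above. The table entries remain fixed functions of the rounded values. □

### 4.5 An Algorithm that Tunes the Parameter

**Proposition 4** *Let $K\le m\le N$ and $\epsilon\le\Gamma^{-C}$. Under Assumptions 1–3, there is an $\epsilon$-accurate algorithm with at most $Cm\ln^2(1/\epsilon)$ bits that uses at most*
$$C\,\min\Big\{\tau,\sqrt{\nu N/m}\Big\}\,\frac{\ln^2(1/\epsilon)}{\epsilon}$$
*transitions.*

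**Proof:** Starting from zero, perform $C\ln(1/\epsilon)$ updates $\theta:=\theta+\frac12\hat G$, where $\hat G=G-\nabla\Phi(\theta)$.

To obtain $G$, run the algorithm of Proposition 3 a total of $C\ln\ln(1/\epsilon)$ times, with $\eta=c\sqrt\epsilon$ chosen so that a successful run has error at most $\sqrt\epsilon/5$. Select an output that lies within $2\sqrt\epsilon/5$ of more than half of the outputs. Each run succeeds with conditional probability at least $3/4$. By Hoeffding's inequality, with probability at least $3/4$ a majority succeeds at every update, and then $\|\hat G-\nabla\Lambda\|^2\le\epsilon/2$ throughout.

By Assumption 3,
$$\Lambda(\theta+\tfrac12\hat G)\ge\Lambda(\theta)+\tfrac14\|\nabla\Lambda\|^2-\tfrac14\|\hat G-\nabla\Lambda\|^2 .$$
The optimality gap after $s$ updates is thus at most $(3/4)^s+\epsilon/2$. The resource bounds follow from Proposition 3 and $h\le C\sqrt{(\nu N/m)\ln\Gamma}$. □

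If $O(N+K)$ numbers can be stored, we may let $A$ and $B$ be the whole state space, with $q=h=1$. The sampling error (9) then disappears, and the same proof gives $1/\epsilon$ transitions up to logarithmic factors.

## 5 A Lower Bound for Arbitrary Adaptive Algorithms

**Proposition 5** *Let $M\ge1$ and $\epsilon\le\Gamma^{-C}$, and put*
$$H=\min\Big\{\tau,\ \sqrt{\nu N/M},\ K\nu^2,\ (N/M)^{2/3}\Big\}.$$
*There is a policy family such that, with the penalty $\Phi(\theta)=\|\theta\|^2/2$, every $\epsilon$-accurate $M$-bit algorithm uses at least*
$$\frac{cH}{\epsilon\ln^3(1/\epsilon)}$$
*transitions.*

### 5.1 A Family of Processes

Each cycle will follow one of $n$ tracks. A track has $k$ decision stages, of which only one affects the rewards. Repeated visits reveal which one, but a small memory cannot retain this information for many tracks.

Fix $k\le K$, a power of two $n$, and an integer $W$ with $W=1$ or $W\ge3$. In this section and the appendix, let $h=kW^2$ and $\omega=2\pi/W$. The actions are $u=\pm1$. Besides $i^*$, there are states $(j,l,y,d)$, where

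- $j\le n$ is the track and $l\le k+1$ is the stage;
- the position $y$ lies in $\mathbb Z_W$ for $l\le k$, and in $\{1,\dots,kW\}$ for $l=k+1$;
- $d=\pm1$ is a displayed sign.

This makes $1+4nkW$ states. Any further states are unreachable and lead to $i^*$ with zero reward.

Track $j$ has an unknown *key* $\sigma_j=(l_j,\phi_j,s_{j,1},\dots,s_{j,k+1})$, with $l_j\le k$, $\phi_j\in\mathbb Z_W$ and $s_{j,l}=\pm1$. The *hidden sign* of a state is $x=d\,s_{j,l}$. There is also an unknown vector $\gamma\in\{-\gamma_0,\gamma_0\}^k$. A cycle evolves as follows.

1. From $i^*$, a track $j$ and a hidden sign are drawn uniformly, and stage 1 begins.
2. A stage $l\le k$ begins at a uniform position, except that for $l=l_j$ and $W\ge3$, position $y$ has probability
$$\frac1W\Big(1+\frac{\cos\omega(y-\phi_j)}{8W}\Big).$$
Each transition adds $u$ to the position and then, with probability $W^{-2}$, moves on to the next stage.
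3. The hidden sign changes only when stage $l_j$ ends. If $W=1$, it becomes the action just taken. If $W\ge3$, it is redrawn with mean $\sin\omega(y-\phi_j)$, where $y$ is the final position.
4. Stage $k+1$ begins at $y=1$. Each transition advances $y$ with probability $1/W$, and advancing from $kW$ leads to $i^*$. Each of these transitions pays an independent reward $\pm1$ with mean $\gamma_{l_j}x$. All other rewards are zero.

In stage $l\le k$, the policy is $\mu_u=(1+u\psi(\theta_l))/2$, where $\psi=\frac12\tanh$. Elsewhere it is uniform. Let $n_l$ be the number of tracks with $l_j=l$.

**Lemma 2** *The expected time to reach $i^*$ is at most $2h+1$. The expected number of visits in Assumption 1 is one if $W=1$, and at most $C_1W$ otherwise, where $C_1$ is universal. If $2h+1\le\tau$ and $\gamma_0\le\Gamma^{-C}$, then Assumptions 2 and 3 hold, and*
$$\Lambda(\theta)=\frac h{2h+1}\sum_{l\le k}\frac{n_l}n\gamma_l\chi(\theta_l)-\frac12\|\theta\|^2, \tag{10}$$
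*where $\chi$ has the sign of its argument and $\chi'(0)\ge c$.*

**Proof:** The decision stages together last $h$ transitions on average, and so does the reward stage. This gives the first claim. It also gives (10), with $\chi(\theta_{l_j})$ the mean of the final hidden sign on track $j$.

A return to a position after $t$ steps requires a binomial variable, with success probability in $[1/4,3/4]$, to lie in a progression of spacing at least $W/2$. By unimodality, this has probability at most $2/W+C/\sqrt{t+1}$. Summing against $(1-W^{-2})^t$ gives at most $CW$ visits. A reward state is held for $W$ steps on average.

If $W=1$, then $\chi=\psi$. Let $W\ge3$. If the actions in stage $l_j$ sum to $U$, the final hidden sign has mean
$$\frac1W\sum_{y\in\mathbb Z_W}\Big(1+\frac{\cos\omega y}{8W}\Big)\sin\omega(y+U)=\frac{\sin\omega U}{16W}. \tag{11}$$
Put $\varphi=\cos\omega+\mathrm i\psi\sin\omega$ and $\Theta=1-(1-W^{-2})\varphi$. Summing over the geometric duration of the stage gives
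$$\chi=\frac1{16W}\,\mathrm{Im}\frac{\varphi}{W^2\Theta}=\frac{\psi\sin\omega}{16W^3|\Theta|^2}.$$
We have $|\Theta|\ge W^{-2}$ and $|\varphi'|\le\pi/W$. Differentiating the first expression gives $|\chi|,|\chi'|\le1/2$ and $|\chi''|\le CW$. At zero, $\Theta\le21W^{-2}$, and $\sin\omega\ge2/W$. Hence $\chi'(0)\ge c$.

Up to a factor independent of $\theta$, the occupation $p(i)$ of a state on track $j$ equals 1 before stage $l_j$, and $1+x\chi(\theta_{l_j})$ after it. During stage $l_j$ it equals 1 if $W=1$, and otherwise
$$1+\frac1{8W}\,\mathrm{Re}\frac{e^{-\mathrm i\omega(y-\phi_j)}}{W^2\Theta}.$$
Each of these expressions is at least $1/2$, depends only on $\theta_{l_j}$, and has derivative at most $1/2$ in magnitude. Thus $\|w(i)\|_1\le1$. Also $\|L_t\|\le1$.

Mean rewards are at most $\gamma_0$ in magnitude, so $|v|$ and $\|\nabla v\|$ are at most $C\gamma_0\tau^2\le1$. Finally, the Hessian of (10) lies between $-\frac32I$ and $-\frac12I$, and $\Lambda^*-\Lambda(0)\le\gamma_0$. This implies Assumption 3. □

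### 5.2 A Bound on the Information in $n$ Cycles

Draw the keys independently from the uniform distribution $\Pi$. The durations of all stages, and the holding times in the reward stage, are independent of the keys, actions and rewards. We fix them, along with the coins of the algorithm. Suppose that no reward stage is longer than $h'$.

From now on $t$ indexes cycles. Let $j_t$ be the track of cycle $t$, let $X_t$ be the record of its states and actions up to entry into the reward stage, and let $R_t$ be its sequence of rewards. Let $\rho_t$ be the sum of these rewards divided by $\sqrt{h'}$. Define the unit vector
$$\beta_t=x\,e_{l_{j_t}}\in\mathbb R^k,$$
where $x$ is the final hidden sign and $e_l$ is the $l$th coordinate vector. It is a function $\beta(\sigma_{j_t},X_t)$ of the key and the record. Each reward in $R_t$ has conditional mean $\gamma\cdot\beta_t$.

The conditional probability of a record $X$ is a product of two factors. One describes the choices of the algorithm and does not involve the key. The other, $Q_t(X\mid\sigma)$, describes the transitions. Let $\Pi(\sigma\mid X)$ be proportional to $\Pi(\sigma)Q_t(X\mid\sigma)$.

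The signs $s_{j,l}$ are uniform, so the displayed signs carry no information about $l_j$, $\phi_j$ or the hidden signs. Summing over $\phi_j$ shows that $l_j$ is uniform under $\Pi(\cdot\mid X)$. Given $l_j$, the final hidden sign has mean at most $1/W$ in magnitude. This is trivial for $W=1$, and follows from (11) for $W\ge3$. Therefore, for *every* record,
$$\Big\|\sum_\sigma\Pi(\sigma\mid X)\beta(\sigma,X)\Big\|^2\le\frac1h. \tag{12}$$

The next lemma shows that a small memory cannot improve much on the information in a first visit.

**Lemma 3** *Run $n\ge2$ cycles with $\gamma=0$. Let the initial memory $Z_0$ depend arbitrarily on the keys $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$, and let $Z_n$ be the final memory. Then*
$$E\Big\|E\Big[\sum_{t=1}^n\beta_t\rho_t\,\Big|\,\boldsymbol\sigma,Z_0,Z_n\Big]\Big\|^2\le C\Big(\frac nh+M\ln^2n\Big).$$

The proof is given in Appendix A.

### 5.3 Proof of Proposition 5

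If $H$ is bounded by a universal constant, use one state and rewards $\pm1$ with mean $\gamma u$, where $\gamma=\pm C\sqrt\epsilon$. An $\epsilon$-optimal parameter identifies the sign of $\gamma$. Each transition contributes at most $C\epsilon$ to the relative entropy, so $c/\epsilon$ transitions are necessary. We may therefore assume that $H$ is large.

*Choice of the process.* Put $H'=H/C_2$, with $C_2$ a large constant. Let $W=\lfloor\min\{\nu/C_1,\sqrt{H'}\}\rfloor$ if this number is at least 3, and let $W=1$ otherwise. Let $k=\min\{K,\lfloor H'/W^2\rfloor\}$. Then $W\ge c\min\{\nu,\sqrt{H'}\}$ and $cH'\le h\le H'$. By the definition of $H$,
$$hkW=h^2/W\le C\,C_2^{-3/2}N/M .$$
For large $C_2$, the largest power of two $n$ with $1+4nkW\le N$ therefore satisfies $n\ge400hM$. Take $\gamma_0=C_3\sqrt{k\epsilon}$. By Lemma 2, all three assumptions hold.

*Reduction to testing signs.* Choose $\gamma$ uniformly and independently of the keys. Call coordinate $l\le k$ *wrong* if $\gamma_l\hat\theta_l\le0$, and *thin* if $n_l<n/(2k)$. By Chebyshev's inequality, a coordinate is thin with probability at most $4k/n\le0.01$.

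A wrong coordinate contributes at most zero to (10). If it is not thin, its optimal contribution is at least $c\gamma_0^2/k^2$, by the bounds on $\chi'(0)$ and on the Hessian. For large $C_3$, an $\epsilon$-optimal output thus has at most $k/10$ coordinates that are wrong and not thin. For an $\epsilon$-accurate algorithm, the expected fraction of wrong coordinates is consequently at most
$$0.1+0.01+0.25=0.36. \tag{13}$$

*Information bound.* Put $\ell=\ln(1/\epsilon)$. Suppose that the algorithm uses at most $t_*=c_0H/(\epsilon\ell^3)$ transitions, and let it freeze its memory afterwards. Let $J$ be the smallest multiple of $n$ with $J\ge t_*/h$.

Cycle lengths have mean $2h+1$ and tails as in Lemma 1(a), with $2h+1$ in place of $\tau$. So, with probability at least $0.98$, the first $J$ cycles contain at least $t_*$ transitions and have no reward stage longer than $h'=Ch\ell$. Fix such durations, and the coins.

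Divide these cycles into blocks of $n$. Given the keys and the initial memory, the likelihood ratio of a block under $\gamma$, relative to $\gamma=0$, is
$$\prod_t\ \prod_{g\in R_t}(1+g\,\gamma\cdot\beta_t).$$
Let $\vartheta=nh'\gamma_0$, which is at most $1/4$ for our range of $\epsilon$. The product is at least $1/2$, and differs from $1+\sqrt{h'}\,\gamma\cdot\sum_t\beta_t\rho_t$ by at most $\vartheta^2$. Let $\Psi$ be the conditional expectation in Lemma 3. The likelihood ratio of the final memory is then at least $1/2$, and within $\vartheta^2$ of $1+\sqrt{h'}\,\gamma\cdot\Psi$.

Let $\gamma^{(l)}$ be $\gamma$ with coordinate $l$ reversed. Relative entropy is at most the chi-square divergence. Hence the conditional relative entropy of the final memory, between $\gamma$ and $\gamma^{(l)}$, has mean at most
$$C\big(h'\gamma_0^2E[\Psi_l^2]+\vartheta^4\big).$$
In this expectation the keys and the initial memory have their law under $\gamma$, and the block is run with $\gamma=0$. Lemma 3 permits this. The sum of these bounds over $l$ is at most
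$$Ch'\gamma_0^2\big(n/h+M\ln^2n\big)+Ck\vartheta^4\le C\gamma_0^2n\ell^3 ,$$
where we used $n\ge hM$ and $\epsilon\le\Gamma^{-C}$.

Given the keys, the memories at the ends of blocks form a Markov chain. By the chain rule, the relative entropy between the laws of the output under $\gamma$ and $\gamma^{(l)}$, averaged over $l$, is at most
$$C\gamma_0^2J\ell^3/k\le C\epsilon J\ell^3.$$
This is at most $0.02$ if $c_0$ is small. By Pinsker's inequality, the average total variation distance is at most $0.1$. Restoring the excluded durations increases this to at most $0.12$.

The errors of any test between two laws sum to at least one minus their total variation distance. As in Assouad's method, the expected fraction of wrong coordinates is therefore at least $(1-0.12)/2=0.44$. This contradicts (13). □

### 5.4 The Optimal Tradeoff

**Corollary 1** *Let $K\le m\le N$, $\epsilon\le\Gamma^{-C}$ and $V=\min\{\tau,\sqrt{\nu N/m}\}$. Suppose that $\nu^2\le V\le K\nu^2$. Among $\epsilon$-accurate algorithms with the memory of Proposition 4, the smallest worst-case number of transitions is $V/\epsilon$, up to powers of $\ln(1/\epsilon)$.*

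**Proof:** We have $V^2\le\nu N/m\le\sqrt V\,N/m$, so $V\le(N/m)^{2/3}$. Apply Propositions 4 and 5. □

**Example 1** Let $\nu=1$ and $K\ge V$. The optimal number of transitions is $\min\{\tau,\sqrt{N/m}\}/\epsilon$, up to logarithmic factors, and the hard processes have a fixed finite horizon. The regenerative estimate (1) is optimal in this sense as long as $m\le N/\tau^2$.

**Example 2** Let $K=1$, $\nu=(N/m)^{1/3}$ and $\tau\ge\nu^2$. Tuning one parameter takes $(N/m)^{2/3}/\epsilon$ transitions, up to logarithmic factors. On the same class of processes, a full table needs only $1/\epsilon$.

## 6 Conclusions

Under Assumptions 1–3, and in the range of Corollary 1, memory determines how far the variance of a policy-space method can be reduced at high accuracy. A discount factor combined with corrections on a small set of states attains the limit up to logarithmic factors. Adaptive experimentation along the sample path does not improve on it in the worst case.

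Two questions remain open. The bounds need not match outside the range $\nu^2\le V\le K\nu^2$. Also, the algorithm enumerates polynomially many tables, so the accuracy at which its guarantee begins is a large inverse power of the problem size. We have not determined the tradeoff at moderate accuracy.

## A Proof of Lemma 3

Let $Z_t$ be the memory after cycle $t$, with a copy of $Z_0$ appended. It takes at most $e^D$ values, where $D=2M\ln2$. By duality, it suffices to show that
$$E\Big[f\cdot\sum_t\beta_t\rho_t\Big]\le C\big(\sqrt{n/h}+\sqrt D\ln n\big) \tag{14}$$
for every $\mathbb R^k$-valued function $f=f(\boldsymbol\sigma,Z_n)$ with $E\|f\|^2\le1$.

Call a random vector $Y$ *sub-Gaussian* if $Ee^{y\cdot Y}\le e^{\|y\|^2/2}$ for all $y$. If $Y$ is sub-Gaussian given $\mathcal G$, then for any discrete $Z$,
$$E\big\|E[Y\mid\mathcal G,Z]\big\|^2\le2I(Y;Z\mid\mathcal G), \tag{15}$$
where $I$ denotes mutual information. Indeed, if $P$ is a sub-Gaussian law and $Q$ is any law, the variational formula for relative entropy gives $\mathrm{KL}(Q\|P)\ge y\cdot E_QY-\|y\|^2/2$. Take $y=E_QY$ and average. Since $\gamma=0$, each $\rho_t$ is sub-Gaussian and independent of everything that precedes it.

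For an interval $I$ of cycles, let $\xi_{I,j}=\beta_t\rho_t$ if track $j$ occurs exactly once in $I$, at cycle $t$. Otherwise let $\xi_{I,j}=0$. Put $S_I=\sum_j\xi_{I,j}$. We first bound the contribution of tracks that occur once in the whole block, and then account for repetitions.

**Step (1): Tracks that occur once.** We show that
$$E[f\cdot S_{[1,n]}]\le\sqrt{n/h}+2\sqrt{2D}. \tag{16}$$

Condition on the track sequence, which is independent of $(\boldsymbol\sigma,Z_0)$. Let $U$ be the set of cycles whose track occurs once. Write
$$O=(Z_0,X_1,R_1,\dots,X_n,R_n),\qquad O_t=(Z_0,X_1,R_1,\dots,X_t).$$
For $t\in U$, let $\boldsymbol\sigma^{>t}$ consist of all keys except those of the cycles $s\in U$ with $s\le t$.

The omitted keys are never used after $X_t$. Hence, given $(O_t,\boldsymbol\sigma^{>t})$, the remainder of $O$ is independent of them, however the actions are chosen. We may therefore define
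$$\hat\beta_t=E[\beta_t\mid O_t,\boldsymbol\sigma^{>t}]=E[\beta_t\mid O,\boldsymbol\sigma^{>t}],$$
$$\hat\rho_t=E[\rho_t\mid O_t,\boldsymbol\sigma,Z_n]=E[\rho_t\mid O_t,\boldsymbol\sigma^{>t},Z_n].$$
The variables $f$, $\beta_t$ and $\hat\beta_t$ are functions of $(O_t,\boldsymbol\sigma,Z_n)$. Thus
$$E[f\cdot S_{[1,n]}]=E\Big[f\cdot\sum_{t\in U}(\beta_t-\hat\beta_t)\hat\rho_t\Big]+E\Big[f\cdot\sum_{t\in U}\hat\beta_t\rho_t\Big]. \tag{17}$$

The first sum has orthogonal terms, as one sees by revealing the keys in reverse order. For $t<t'$, the variables $\hat\rho_t,\hat\rho_{t'},\beta_{t'},\hat\beta_{t'}$ are functions of $(O,\boldsymbol\sigma^{>t})$. Given this pair, $\beta_t-\hat\beta_t$ has mean zero and second moment at most one. By (15) and the chain rule, the second moment of the first sum is at most
$$\sum_{t\in U}E[\hat\rho_t^2]\le2\sum_tI(R_t;Z_n\mid O_t,\boldsymbol\sigma)\le2D. \tag{18}$$

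The second sum is a martingale in forward time, with second moment at most $\sum_{t\in U}E\|\hat\beta_t\|^2$. To bound this, let $\Pi_O$ be the law on the keys proportional to
$$\prod_j\Pi(\sigma_j)\prod_tQ_t(X_t\mid\sigma_{j_t}).$$
It is a product law, and its marginal at track $j_t$, for $t\in U$, is $\Pi(\cdot\mid X_t)$. The true posterior is
$$P(\boldsymbol\sigma\mid O)=\Pi_O(\boldsymbol\sigma)\,P(Z_0\mid\boldsymbol\sigma)/r(O),$$
where $r(O)$ is the normalizing constant.

Moreover, $P(O)=r(O)\tilde P(O)$, where $\tilde P(O)$ is the probability of the observations if the algorithm is started at the given value of $Z_0$ with independently drawn keys. For each value of $Z_0$, these probabilities sum to one. Using $P(Z_0\mid\boldsymbol\sigma)\le1$ and Jensen's inequality,
$$E\,\mathrm{KL}\big(P(\cdot\mid O)\,\|\,\Pi_O\big)\le E\ln\frac1{r(O)}\le\ln\sum_O\tilde P(O)\le D.$$

Apply the chain rule to this relative entropy, taking last the keys of the cycles in $U$, in reverse order. This gives
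$$\sum_{t\in U}E\,\mathrm{KL}\big(P(\sigma_{j_t}\in\cdot\mid O,\boldsymbol\sigma^{>t})\,\|\,\Pi(\cdot\mid X_t)\big)\le D.$$
By Pinsker's inequality, the means of a unit vector under two laws differ by at most $\sqrt{2\,\mathrm{KL}}$. Together with (12), this yields
$$\Big(\sum_{t\in U}E\|\hat\beta_t\|^2\Big)^{1/2}\le\sqrt{n/h}+\sqrt{2D}. \tag{19}$$
Average over the track sequence and apply the Cauchy–Schwarz inequality in (17). The bounds (18) and (19) give (16).

**Step (2): Repetitions.** We no longer condition on the track sequence. Let $\mathcal F_t$ be generated by the keys, $Z_0$, and the first $t$ cycles. Then $f_t=E[f\mid\mathcal F_t]$ is a function of $(\boldsymbol\sigma,Z_t)$.

Let $I$ and $I'$ be the left and right halves of a dyadic interval. Let each have length $2^s$, and let them end at $t$ and $t'$. A given track occurs in $I$ with probability
$$\pi_s=1-(1-1/n)^{2^s}\le2^s/n.$$
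Put $\zeta_{I,j}=\mathbf 1\{j\text{ occurs in }I\}-\pi_s$. A track occurs once in $I\cup I'$ exactly when it occurs once in one half and not at all in the other. Therefore
$$(1-\pi_s)(S_I+S_{I'})-S_{I\cup I'}=\sum_j\xi_{I,j}\zeta_{I',j}+\sum_j\zeta_{I,j}\xi_{I',j}. \tag{20}$$

Both sums on the right are $\mathcal F_{t'}$-measurable and have mean zero given $\mathcal F_t$. In their expected inner products with $f$, we may thus replace $f$ by $f_{t'}-f_t$. Given $(\boldsymbol\sigma,Z_t)$, this increment and the cycles in $I'$ are independent of $\mathcal F_t$. We may then also replace $\xi_{I,j}$ and $\zeta_{I,j}$ by their conditional means $\bar\xi_j$ and $\bar\zeta_j$ given $(\boldsymbol\sigma,Z_t)$.

Both $(\xi_{I,j})_j$ and $(\zeta_{I,j})_j$ are sub-Gaussian given $\boldsymbol\sigma$:

- For the first, condition also on the tracks. Then $\sum_jy_j\cdot\xi_{I,j}$ is a sum of variables $\rho_t$ with predictable coefficients bounded by $\|y_{j_t}\|$, and each $j$ appears at most once.
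- For the second, multinomial counts are negatively associated [JP83]. In particular, the mean of a product of nonnegative functions of distinct counts, all increasing or all decreasing, is at most the product of their means. Separate the positive and negative coefficients by the Cauchy–Schwarz inequality, and apply Hoeffding's lemma. This gives $Ee^{y\cdot\zeta_I}\le e^{\|y\|^2/4}$.

By (15),
$$\sum_jE\|\bar\xi_j\|^2\le2D,\qquad\sum_jE[\bar\zeta_j^2]\le2D .$$

Now condition on $(\boldsymbol\sigma,Z_t)$. The variables $\zeta_{I',j}$ are exchangeable and nonpositively correlated, and their variance minus their covariance is at most $\pi_s$. So their covariance matrix is at most $\pi_s$ times the identity. The vectors $\xi_{I',j}$ are orthogonal, each with second moment at most $\pi_s$.

After the replacements above, each sum in (20) therefore has second moment at most $2\pi_sD$. The expected inner product of (20) with $f$ is at most
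$$2\sqrt{2\pi_sD}\,\big(E\|f_{t'}-f_t\|^2\big)^{1/2}.$$

Let $A_s$ be the sum of $E[f\cdot S_I]$ over all dyadic intervals of length $2^s$. There are $n/2^{s+1}$ pairs $(I,I')$ at this level, and the second moments of their martingale increments sum to at most one. By the Cauchy–Schwarz inequality,
$$(1-\pi_s)A_s\le A_{s+1}+2\sqrt D .$$
Also,
$$\prod_{s<\log_2n}(1-\pi_s)=(1-1/n)^{n-1}\ge1/e.$$
Iterating, and using (16) at the top level, we obtain
$$A_0\le e\Big(\sqrt{n/h}+2\sqrt{2D}+2\sqrt D\log_2n\Big).$$
Since $A_0$ is the left side of (14), the lemma follows. □
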